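\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[algoruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ut}{\widetilde{u}}
\newcommand{\rt}{\widetilde{r}}

\title{Differentially Private Fair Learning by Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jagielski et al.\ showed that a learner with a private cost-sensitive classification oracle can approach the best classifier satisfying equalized odds, while keeping group membership differentially private. We give a simpler proof. It replaces no-regret dynamics with a bisection over the Lagrange multipliers that stops after logarithmically many rounds. The analysis consists of a sensitivity bound and a comparison of two volumes. It needs no regret bound, approximate equilibrium, advanced composition or learning rate. The resulting algorithm uses the same oracle, satisfies pure differential privacy, and improves the dependence on the sample size $m$ and the privacy parameter $\epsilon$ from $1/\sqrt{m\epsilon}$ to $1/(m\epsilon)$. Separately, we give a short direct proof of the stated bound for the original algorithm.
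\end{abstract}

\section{Introduction}

A lender may be required to have similar error rates across racial groups, and also be barred from learning the race of its customers. Jagielski et al.~\cite{jagielski} proposed to meet both demands by training with an algorithm that is differentially private in the protected attribute. Their main theorem (Theorem 4.4 there, Theorem~\ref{thm:source} below) bounds what this costs in accuracy and fairness. Their learner searches the hypothesis class only through an oracle for unconstrained private learning, and its classifier does not see the protected attribute at test time.

\medskip
\textbf{The price of many rounds.}
The learner of \cite{jagielski} simulates a repeated game whose error after $T$ rounds is of order $1/\sqrt{T}$. Every round spends privacy, so the noise grows with $T$. The proof bounds the regret of each noisy player, deduces that the average plays form an approximate equilibrium, and converts the equilibrium into error and fairness bounds with two lemmas of \cite{agarwal}. It relies on advanced composition, and on a choice of $T$ and of a learning rate that balances convergence against noise.

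\medskip
\textbf{Our approach: bisection.}
With a single constraint, one would find its Lagrange multiplier by binary search and then mix the classifiers met along the way. Equalized odds has only a few constraints per group, and binary search extends to several multipliers: query the center of gravity of the remaining candidates and discard one side. This converges geometrically. We can therefore split the privacy budget evenly among the rounds, and there is nothing to balance. The noisy cuts need not even be correct, since the argument uses only that each one removes volume.

\subsection{Our Results}

Section~\ref{sec:main} presents \textbf{DP-bisection}, which meets each guarantee of the learner of \cite{jagielski}.
\begin{itemize}
\item \textbf{Privacy:} It is $\epsilon$-differentially private in the protected attribute, with $\delta=0$. The size of the smallest group need not be public.
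\item \textbf{Accuracy and fairness:} It satisfies the same inequalities against the same benchmark, the optimal fair randomized classifier. The rate $\alpha$ of \cite{jagielski}, defined in \eqref{eq:alpha}, improves to $\alpha^2$.
\item \textbf{Oracle efficiency:} It calls the same oracle, and the number of calls is logarithmic in $m$ instead of nearly linear.
\end{itemize}
The entire proof is Appendix~\ref{app:main}. Beyond Sauer's Lemma and the basic tools of differential privacy, it uses two classical facts, once each: the minimax theorem and Gr\"unbaum's inequality.

The theorem of \cite{jagielski} is worded as a statement about one particular algorithm. To cover that reading too, Section~\ref{sec:original} treats that algorithm, unchanged, with one telescoping sum. The main proof does not depend on that section.

\subsection{Related Work}

Equalized odds is due to \cite{hardt}, and the reduction of fair learning to cost-sensitive classification to \cite{agarwal}. The later oracle-based private learners closest to ours also run for many rounds. The locally private method of \cite{mozannar} uses the dynamics of \cite{agarwal}. The method of \cite{alabi} makes a number of calls polynomial in the inverse accuracy and applies advanced composition. Both \cite{alabi} and \cite{cummings} also run the exponential mechanism on error plus a fairness penalty, and the penalty we use is implicit in \cite{agarwal}. Multiplicative weights is used to solve linear programs privately in \cite{hsu}.

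Our optimization tools are not new. The center of gravity method is due to Levin~\cite{levin} and Newman~\cite{newman}, and our volume comparison is its standard analysis \cite[Section 2.1]{bubeck}. Recovering a primal solution from cuts made in the dual goes back to \cite{gls}. The closest work in method is that of Narasimhan et al.~\cite{narasimhan}, who combine the ellipsoid method with a cost-sensitive oracle for constrained and fair classification, without privacy. From \cite{jagielski} we keep the pairing of a private best response with a Laplace measurement. Our contribution is to observe that cutting planes remove most of the private analysis and improve its conclusion.

\section{Model and Preliminaries}

The data are $m$ records $(X_i,A_i,Y_i)$, with label $Y_i\in\{0,1\}$ and protected attribute $A_i\in\A=\{0,\dots,|\A|-1\}$, where $|\A|\ge2$. The class $\Hs$ consists of binary functions of $X$ and has VC dimension $d\ge1$. As in \cite{jagielski}, errors and rates are measured in sample. We may therefore keep one classifier for each labelling of $X_1,\dots,X_m$, chosen without reference to the $A_i$. By Sauer's Lemma this leaves $N:=|\Hs|\le(m+1)^d$ classifiers.

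\subsection{Notations}
\begin{itemize}
\item A \emph{cell} is a set $\{i:A_i=a,\,Y_i=y\}$. The smallest of the $2|\A|$ cells has size $n=qm$, so $q\le1/(2|\A|)$. Accuracy statements assume $n\ge1$. Privacy statements do not.
\item $\err(h)$ is the fraction of records that $h$ misclassifies. $\rho_{ay}(h)$ is the mean of $h(X_i)$ over cell $(a,y)$, or $0$ if that cell is empty. Thus $\rho_{a0}$ and $\rho_{a1}$ are the false and true positive rates of group $a$. Functions of $h$ extend to distributions $Q\in\Delta(\Hs)$ by taking expectations.
\item Throughout, $\epsilon>0$, $\beta,\delta\in(0,1/2]$, $\gamma\in[0,1]$ and $B\ge1$.\footnote{For $B<1$ the fairness bound in \eqref{eq:goal} is vacuous, and unconstrained error minimization, which ignores the $A_i$, meets the error bound.} As in \cite{jagielski}, $\Ot$ hides factors polylogarithmic in $m$, $\epsilon$ and $|\A|$.
\end{itemize}

\subsection{Fairness}

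A classifier $Q$ is \emph{$\gamma$-fair} if $|\rho_{ay}(Q)-\rho_{0y}(Q)|\le\gamma$ for all $a\ne0$ and both $y$. As in \cite{jagielski}, we assume that one exists. Let $Q^\star$ be a $\gamma$-fair classifier of least error, and let $\OPT=\err(Q^\star)$. The goal is to find $Q$ with
\begin{equation}\label{eq:goal}
\err(Q)\le\OPT+2\nu
\qquad\text{and}\qquad
|\rho_{ay}(Q)-\rho_{0y}(Q)|\le\gamma+\frac{1+2\nu}{B}\quad\text{for all }a,y.
\end{equation}
The following is the result to be reproved.

\begin{theorem}[Theorem 4.4 of \cite{jagielski}]\label{thm:source}
With probability at least $1-\beta$, the output of \textbf{DP-oracle-learner} with privacy parameters $(\epsilon,\delta)$ satisfies \eqref{eq:goal} with $\nu=\Ot(B\alpha)$, where
\begin{equation}\label{eq:alpha}
\alpha:=\frac1q\sqrt{\frac{|\A|\,C\sqrt{\ln(1/\delta)}}{m\epsilon}},
\qquad C:=d\ln m+\ln(2/\beta).
\end{equation}
\end{theorem}

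Only the case $\alpha\le1$ needs proof, since every $Q$ satisfies \eqref{eq:goal} when $\nu\ge B$.

Let $k=4|\A|-3$. Let $r(Q)\in[-2,1]^k$ list the number $0$, followed by the $k-1$ numbers $\pm(\rho_{ay}(Q)-\rho_{0y}(Q))-\gamma$ with $a\neq0$ and $y\in\{0,1\}$. Then $r(Q^\star)\le0$ in every coordinate. Because $\max_jr_j(Q)\ge0$, $\err(Q)\ge0$ and $\OPT\le1$, both parts of \eqref{eq:goal} follow from the single inequality
\begin{equation}\label{eq:penalty}
F(Q):=\err(Q)+B\max_j r_j(Q)\;\le\;\OPT+2\nu.
\end{equation}

\subsection{Differential Privacy}

Two data sets are \emph{neighbors} if they differ only in one $A_i$. An algorithm is $(\epsilon,\delta)$-differentially private \cite{dmns} if the probabilities $p,p'$ of any set of outputs on two neighbors satisfy $p\le e^\epsilon p'+\delta$. When $\delta=0$ we write $\epsilon$-DP. The \emph{sensitivity} of a real function of the data is its largest change between neighbors. We use three standard facts \cite{dworkroth}.

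\begin{itemize}
\item \textbf{Laplace mechanism} \cite{dmns}. Adding independent $\mathrm{Lap}(k/\epsilon')$ noise to $k$ numbers, each of sensitivity at most $1$, is $\epsilon'$-DP. With probability at least $1-\beta'$, no number moves by more than $(k/\epsilon')\ln(k/\beta')$.
\item \textbf{Exponential mechanism} \cite{mt}. If each loss $\ell(h)$ has sensitivity at most $1$, then drawing $h\in\Hs$ with probability proportional to $e^{-\epsilon'\ell(h)/2}$ is $\epsilon'$-DP. With probability at least $1-\beta'$, the loss of $h$ is within $(2/\epsilon')\ln(N/\beta')$ of the minimum.
\item \textbf{Basic composition.} Any function of the outputs of $J$ adaptively chosen $\epsilon'$-DP algorithms is $J\epsilon'$-DP.
\end{itemize}

Minimizing a loss $\ell$ that is affine in $h(X_1),\dots,h(X_m)$ is \emph{cost-sensitive classification}. We write $\mathrm{CSC}_{\epsilon'}(\ell)$ for a private oracle for this problem. As in the analysis of \cite{jagielski}, it is instantiated by the exponential mechanism.

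\subsection{Convexity}

Let $\Delta_k$ denote the probability simplex in $\R^k$. Volumes of its subsets are $(k-1)$-dimensional.

\begin{theorem}[Minimax \cite{vn}]\label{thm:minimax}
For any $v_1,\dots,v_T\in\R^k$,
\[
\min_{w\in\Delta_T}\max_j\sum_t w_tv_{t,j}=\max_{\lambda\in\Delta_k}\min_t\lambda\cdot v_t.
\]
\end{theorem}

\begin{theorem}[Gr\"unbaum \cite{grunbaum}]\label{thm:grunbaum}
A hyperplane through the center of gravity of a convex body leaves at most a fraction $1-1/e<2/3$ of the volume on each side.
\end{theorem}

\section{Differentially Private Fair Learning: Bisection}\label{sec:main}

We attach to each classifier the vector $u(Q)\in\R^k$ with coordinates
\[
u_j(Q):=\frac{n}{4B}\bigl(\err(Q)+B\,r_j(Q)\bigr),
\qquad\text{so that}\qquad
\max_ju_j(Q)=\frac{n}{4B}F(Q).
\]
By \eqref{eq:penalty}, the task is to make the largest coordinate of $u$ small. The factor $n$ makes the sensitivity bound independent of the cell sizes.

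\begin{lemma}[Sensitivity]\label{lem:sens}
For every $h\in\Hs$ and every $j$, we have $|u_j(h)|\le m/2$, and $u_j(h)$ has sensitivity at most $1$.
\end{lemma}

For $\lambda\in\Delta_k$, the loss $\lambda\cdot u(h)$ is a rescaling of the Lagrangian $\err(h)+B\lambda\cdot r(h)$, which is the cost-sensitive objective that \cite{jagielski} passes to the oracle. Algorithm~\ref{alg} queries the oracle at the center of the remaining multipliers and measures the answer with noise. It then discards the multipliers that give this answer a smaller loss than the center does. Finally it returns the mixture of the answers that looks best under the noisy measurements.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{parameters $\epsilon$, $B$, $\gamma$; records $\{(X_i,A_i,Y_i)\}_{i=1}^m$}
$s\leftarrow1/(m+m\epsilon)$,\quad $T\leftarrow\lceil3k\ln(1/s)\rceil$,\quad $\epsilon'\leftarrow\epsilon/(2T)$,\quad $\Lambda_1\leftarrow\Delta_k$\;
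\For{$t=1,\dots,T$}{
$\lambda_t\leftarrow$ the center of gravity of $\Lambda_t$\;
$h_t\leftarrow\mathrm{CSC}_{\epsilon'}\bigl(h\mapsto\lambda_t\cdot u(h)\bigr)$\;
$\ut_t\leftarrow u(h_t)$ plus independent $\mathrm{Lap}(k/\epsilon')$ noise in each coordinate\;
$\Lambda_{t+1}\leftarrow\{\lambda\in\Lambda_t:\lambda\cdot\ut_t\ge\lambda_t\cdot\ut_t\}$\;
}
$w\leftarrow$ a minimizer over $\Delta_T$ of $\max_j\sum_tw_t\ut_{t,j}$\;
\KwOut{$\Qt=\sum_tw_th_t$}
\caption{\textbf{DP-bisection}}
\label{alg}
\end{algorithm}

The main step of the analysis is that after $T$ cuts, every multiplier is very close to a discarded one. So every multiplier has a good answer among $h_1,\dots,h_T$, and by the minimax theorem one mixture of them is good in all coordinates. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Privacy, Error and Fairness]\label{thm:main}
Algorithm~\ref{alg} is $\epsilon$-DP and makes $T=O(|\A|\ln(m+m\epsilon))$ oracle calls. With probability at least $1-\beta$, its output satisfies \eqref{eq:goal} with
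\[
\nu=\frac{8BT}{qm\epsilon}\left(\ln\frac{2TN}{\beta}+2k\ln\frac{2Tk}{\beta}\right)
=\Ot\left(\frac{B\,|\A|\,\bigl(d+|\A|\ln(2/\beta)\bigr)}{q\,m\,\epsilon}\right).
\]
\end{theorem}

Since $|\A|\le1/q$, we have $d+|\A|\ln(2/\beta)=O(C/q)$, and so $\nu=\Ot(B\alpha^2)$. As only $\alpha\le1$ matters, we obtain the following.

\begin{corollary}
For every $\delta\in(0,1/2]$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-differentially private and satisfies the conclusion of Theorem~\ref{thm:source}.
\end{corollary}

\begin{remark}[Computation]
Apart from calling the oracle and evaluating $u$, the algorithm solves one small linear program and finds $T$ centers of gravity in dimension $k-1$. This costs more per round than a multiplicative update, but takes polynomial time for fixed $|\A|$. The proof needs only that each cut keep at most $2/3$ of the volume. For large $|\A|$ one can therefore use the approximate centers of \cite{bv}, which have this property with high probability and are found in randomized polynomial time. Privacy is unaffected, because $\Lambda_t$ depends only on earlier noisy measurements.
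\end{remark}

\begin{remark}[Without an oracle]
If oracle efficiency is not required, a single random draw suffices. By Carath\'eodory's theorem, $u(Q^\star)$ is attained by a mixture of $k+1$ classifiers (compare \cite{cotter}). Rounding its weights to multiples of $1/M$, where $M=\lceil m\epsilon\rceil$, moves at most $k/M$ of the mass, and so changes each $u_j$ by at most $k/\epsilon$. There are at most $(N(M+1))^{k+1}$ such rounded mixtures. The exponential mechanism over them, with loss $\max_ju_j$, gives \eqref{eq:penalty} with $\nu=\Ot\bigl(B(|\A|d+\ln(1/\beta))/(qm\epsilon)\bigr)$.
\end{remark}

\subsection{An Extension: The Original Algorithm}\label{sec:original}

Inequality \eqref{eq:penalty} also shortens the analysis of \textbf{DP-oracle-learner} itself. In our notation, that algorithm requires $n\ge2$ and sets
\[
T=\left\lceil\frac{B\sqrt{\ln k}\;m\epsilon}{2(2|\A|B+1)\,C\sqrt{\ln(1/\delta)}}\right\rceil,
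\qquad
\eta=\frac12\sqrt{\frac{\ln k}{T}},
\qquad
\sigma=\frac{4\sqrt{T\ln(1/\delta)}}{(n-1)\epsilon}.
\]
It starts from $\theta_1=0\in\R^k$, and round $t$ has three steps.
\begin{enumerate}
\item Let $\lambda_t\in\Delta_k$ have coordinates proportional to $e^{\theta_{t,j}}$.
\item Draw $h_t$ with probability proportional to $\exp\Bigl(-\dfrac{\err(h)+B\lambda_t\cdot r(h)}{2(2|\A|B+1)\sigma}\Bigr)$.
\item Form $\rt_t$ by adding independent $\mathrm{Lap}(2|\A|\sigma)$ noise to each coordinate of $r(h_t)$ except the first, and set $\theta_{t+1}=\theta_t+\eta\rt_t$.
\end{enumerate}
The output $\Qt$ is the uniform mixture of $h_1,\dots,h_T$. Appendix~\ref{app:original} proves Theorem~\ref{thm:source} for this output without passing through an equilibrium. The calculation is the usual potential argument for multiplicative weights \cite{fs}, with the objective carried along as in the drift-plus-penalty method \cite{neely}.

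\appendix

\section{Appendix for DP Fair Learning: Bisection}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $\ell=\err(h)+Br_j(h)$. Then $|\ell|\le2B$, which gives the first claim. Mark the values on a neighboring data set with primes, and order the two data sets so that $n\le n'\le n+1$. Then
\[
|n'\ell'-n\ell|\le|\ell'|+n|\ell'-\ell|\le2B+n|\ell'-\ell|.
\]
It remains to bound the last term by $2B$, and we may assume $n\ge1$. The error of $h$ does not depend on the $A_i$. Each cell has at least $n$ records in both data sets and gains or loses at most one, so each $\rho_{ay}(h)$ changes by at most $1/n$. Hence $|\ell'-\ell|\le2B/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} The point $\lambda_t\in\Delta_k$ is a function of $\ut_1,\dots,\ut_{t-1}$. By Lemma~\ref{lem:sens}, each of the $2T$ values $h_1,\ut_1,\dots,h_T,\ut_T$ is therefore $\epsilon'$-DP given the earlier ones. The output is a function of these values, so it is $\epsilon$-DP.

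\emph{Noise.} Put
\[
V=\frac{n}{4B}\OPT,\qquad
\xi=\frac{4T}{\epsilon}\ln\frac{2TN}{\beta},\qquad
\omega=\frac{2kT}{\epsilon}\ln\frac{2Tk}{\beta}.
\]
Since $r(Q^\star)\le0$, we have $\min_h\lambda_t\cdot u(h)\le\lambda_t\cdot u(Q^\star)\le V$. Apply the accuracy bounds of the two mechanisms with $\beta'=\beta/(2T)$. With probability at least $1-\beta$, for all $t$,
\begin{equation}\label{eq:good}
\|\ut_t-u(h_t)\|_\infty\le\omega
\qquad\text{and}\qquad
\lambda_t\cdot\ut_t\le V+\xi+\omega.
\end{equation}
Almost surely no $\ut_t$ has all its coordinates equal, so each round cuts $\Lambda_t$ along a hyperplane through $\lambda_t$. Assume both events.

\emph{Volume.} By Theorem~\ref{thm:minimax} and the choice of $w$, there is $\lambda^\star\in\Delta_k$ with
\[
\max_j\sum_tw_t\ut_{t,j}=\min_t\lambda^\star\cdot\ut_t.
\]
The shrunken simplex $(1-s)\lambda^\star+s\Delta_k$ lies in $\Delta_k$ and has a fraction $s^{k-1}$ of its volume. By Theorem~\ref{thm:grunbaum}, $\Lambda_{T+1}$ has a fraction at most $(2/3)^T\le e^{-T/3}\le s^k$, which is smaller. So some point $\lambda$ of the shrunken simplex is discarded in some round $\tau$, which means $\lambda\cdot\ut_\tau<\lambda_\tau\cdot\ut_\tau$. Since $\|\lambda^\star-\lambda\|_1\le2s$ and $\|\ut_\tau\|_\infty\le m/2+\omega$,
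\[
(\lambda^\star-\lambda)\cdot\ut_\tau\le sm+2s\omega\le1/\epsilon+\omega\le2\omega.
\]
Using \eqref{eq:good} in the first and last inequalities, we conclude that
\[
\frac{n}{4B}F(\Qt)=\max_ju_j(\Qt)
\;\le\;\lambda^\star\cdot\ut_\tau+\omega
\;\le\;\lambda_\tau\cdot\ut_\tau+3\omega
\;\le\;V+\xi+4\omega.
\]
This is \eqref{eq:penalty} with $\nu=2B(\xi+4\omega)/n$, the value in the theorem.
\end{proof}

\section{Appendix for DP Fair Learning: The Original Algorithm}\label{app:original}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
We use the notation of Section~\ref{sec:original} and assume $\alpha\le1$. Substituting \eqref{eq:alpha} gives $T=\Theta\bigl(\sqrt{\ln k}/(q\alpha)^2\bigr)$, and hence $\sigma=\Ot\bigl(\alpha/(|\A|C)\bigr)$. Therefore
\[
\xi:=2(2|\A|B+1)\sigma\ln\frac{2TN}{\beta}=\Ot(B\alpha),
\qquad
\omega:=2|\A|\sigma\ln\frac{2Tk}{\beta}=\Ot(\alpha).
\]
We may assume $\omega\le1$, since otherwise $F(\Qt)\le2B\le2B\omega$ already. The accuracy bounds of the two mechanisms and $r(Q^\star)\le0$ show that with probability at least $1-\beta$, for all $t$,
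\[
\|\rt_t-r(h_t)\|_\infty\le\omega
\qquad\text{and}\qquad
\err(h_t)+B\lambda_t\cdot\rt_t\le\OPT+\xi+B\omega.
\]
Let $\Phi_t=\ln\sum_je^{\theta_{t,j}}$. Hoeffding's lemma states that $\ln\mathbb{E}\,e^{\eta Z}\le\eta\,\mathbb{E}Z+\eta^2c^2/2$ whenever $|Z|\le c$. Apply it to $Z=\rt_{t,j}$, with $j$ drawn from $\lambda_t$ and $c=3$:
\[
\Phi_{t+1}-\Phi_t\le\eta\,\lambda_t\cdot\rt_t+\tfrac92\eta^2
\le\frac{\eta}{B}\bigl(\OPT-\err(h_t)+\xi+B\omega\bigr)+\tfrac92\eta^2.
\]
Also $\Phi_1=\ln k$ and $\Phi_{T+1}\ge\max_j\theta_{T+1,j}\ge\eta T\bigl(\max_jr_j(\Qt)-\omega\bigr)$. Summing over $t$ and multiplying by $B/(\eta T)$ gives
\[
F(\Qt)\le\OPT+\xi+2B\omega+\frac{B\ln k}{\eta T}+\frac92B\eta.
\]
The last two terms total at most $5B\sqrt{(\ln k)/T}=\Ot(Bq\alpha)$. So \eqref{eq:penalty} holds with $\nu=\Ot(B\alpha)$.
\end{proof}

\end{document}
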